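# A short proof of exactness for a program computing controlled invariant ellipsoids of hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legat, Tabuada and Jungers proposed an optimization program for invariant ellipsoids of switching affine systems with polytopic safe sets. We give a short, self-contained proof of their exactness theorem. With free multipliers, the program describes exactly the invariant ellipsoids having prescribed interior points, and its objective minimizes a dual volume. The S-procedure and conic duality are replaced by one identity, which is Vieta's formula for the product of the roots of a quadratic. The printed program needs two repairs: its normalization must be non-strict for an optimum to be attained, and a transition with a constant reset map needs one more linear matrix inequality.

**Keywords:** Set Invariance; Hybrid Systems; Ellipsoids; LMIs.

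## 1. Introduction

Many safety questions for hybrid systems come down to finding a *controlled invariant* set, that is, a set of admissible states that the controller can avoid leaving, however the system switches. Ellipsoids are attractive candidates because their description remains small in high dimension.

Legat, Tabuada and Jungers (2018), LTJ for short, reduce controlled invariance to inclusions of the form
$$A\mathcal C+c\subseteq E\mathcal C'.$$
They encode these inclusions in a program that becomes semidefinite once certain scalar multipliers are fixed. Their main result, Theorem 18, states that the program with free multipliers is exact. Its proof dualizes the inclusions with the bipolar theorem and the formula for the dual of a linear image. It then identifies the convex quadratic cones by comparing two parametrizations of an ellipsoid. The necessity part of the S-procedure (see Pólik and Terlaky, 2007) is invoked twice, for that comparison and for the multipliers.

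The method is extended to other families of sets in Legat et al. (2020) and Legat (2020), whose proofs we have not compared with ours. Legat, Raković and Jungers (2021) and Legat and Jungers (2021, Corollary 1) express invariance through support functions. This gives a very short argument for linear reset maps and ellipsoids centered at the origin, where no multiplier is needed. For general centers the support function has a linear term, and squaring no longer gives a quadratic inequality.

Multipliers between two quadratic forms have a long history. Loewy and Schneider (1975) use them to characterize the maps preserving the Lorentz cone, with an exception in rank one that reappears below for constant resets. From the theorem of Krein and Šmul'jan (1966) we borrow the ideas of restricting the forms to a line and of taking an extremal ratio as the multiplier.

In this paper, we prove the theorem of LTJ, with the two repairs stated in the abstract, for arbitrary centers and matrices of arbitrary rank. We regard a dual vector as an affine function. The quadratic form $p$ attached to an ellipsoid $\mathcal C$ is then its classical tangential equation, and it satisfies
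$$\frac{p(y)}{p(w)}=\inf_{\mathcal C}\frac yw\cdot\sup_{\mathcal C}\frac yw\qquad\text{whenever } w>0\text{ on }\mathcal C .$$
A multiplier exists because the range of $y/w$ shrinks when the set shrinks. The proof uses no S-procedure, no separation or bipolar theorem, and no lemma of LTJ.

Section 2 recalls the model. In Section 3.1 we prove the product formula and apply it to a single inclusion. Section 3.2 contains the program and the theorem, and Section 3.3 compares our statement with the printed one.

## 2. Controlled Invariant Set

We use the model of LTJ.

**Definition 1.** A *Discrete-Time Affine Hybrid Algebraic System* (HAS) has a finite set $V$ of nodes and a set of labelled transitions $q\to_\sigma q'$. Each node $q$ has a safe set $\mathcal P_q\subseteq\mathbb R^{n_q}$, with $n_q\ge1$, given as an intersection of half-spaces $a^\top x\le\beta$ with $a\neq0$. Along a transition $q\to_\sigma q'$, the state obeys $E_\sigma x_{k+1}=A_\sigma x_k+c_\sigma$.

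For a polytope, the defining half-spaces may be any finite description or, as in LTJ, all the supporting half-spaces.

**Definition 2.** Sets $(\mathcal C_q)_{q\in V}$ are *invariant* if $\mathcal C_q\subseteq\mathcal P_q$ for every node and $A_\sigma\mathcal C_q+c_\sigma\subseteq E_\sigma\mathcal C_{q'}$ for every transition.

The link with control is as follows. If $E$ is the orthogonal projection onto $\operatorname{Im}(B)^\perp$, then $Ax+Bu+c\in\mathcal C'$ for some $u$ exactly when $E(Ax+c)\in E\mathcal C'$. Constrained inputs are first appended to the state. These reductions (LTJ, Section 2) motivate the theorem but play no part in its proof.

## 3. Computing controlled invariant sets

### 3.1 Product formula for the invariance condition

We identify $y=(v,t)\in\mathbb R^{n}\times\mathbb R$ with the affine function $y(x)=v^\top x+t$, and write $\mathbf 1=(0,1)$ for the constant function. LTJ use the notation
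$$\tau(\mathcal C)=\{(sx,s)\mid s\ge0,\ x\in\mathcal C\},\qquad r(A,c)=\begin{bmatrix}A&c\\0&1\end{bmatrix}.$$
By definition, the dual cone $\tau(\mathcal C)^*$ consists of the affine functions that are nonnegative on $\mathcal C$, and $r(A,c)^\top y$ is the function $x\mapsto y(Ax+c)$.

We say that a quadratic form $p$ *represents* $\mathcal C$ if its 0-sublevel set is $\tau(\mathcal C)^*\cup-\tau(\mathcal C)^*$. Equivalently,
$$p(y)>0\iff y\text{ takes both signs on }\mathcal C. \tag{1}$$

Let $\mathbb B$ be the closed Euclidean unit ball. For any matrix $L$,
$$\text{the range of } y=(v,t) \text{ on } m+L\mathbb B \text{ has endpoints } y(m)\pm\|L^\top v\|. \tag{2}$$
Hence $\|L^\top v\|^2-y(m)^2$ represents $m+L\mathbb B$. We call this set an *ellipsoid* when $L$ is invertible.

In the three lemmas below, $\mathcal C$ and $\mathcal C'$ are bounded sets with nonempty interior in spaces of positive dimension, represented by $p$ and $p'$. We write
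$$X=A\mathcal C+c,\qquad f(y)=p(r(A,c)^\top y),$$
$$Y=E\mathcal C',\qquad g(y)=p'(r(E,0)^\top y).$$

**Lemma 3 (Product formula).** If $w$ is affine and $\inf_X w>0$, then $f(w)<0$ and, for every $y$,
$$\frac{f(y)}{f(w)}=\inf_X\frac yw\cdot\sup_X\frac yw .$$
In particular, taking $w=\mathbf 1$,
$$f(y)\ge0\iff\inf_X y\le0\le\sup_X y. \tag{3}$$
The same statements hold for $g$ and $Y$.

**Proof.** By composing $y$ and $w$ with $x\mapsto Ax+c$, we may assume that $X=\mathcal C$ and $f=p$. Take any $y$ that is not a multiple of $w$. Then $y/w$ is bounded and nonconstant on $\mathcal C$. By (1), the polynomial
$$s\mapsto p(y-sw)=p(w)s^2+\dots+p(y)$$
is positive exactly on the nonempty bounded interval $(\inf_{\mathcal C}y/w,\ \sup_{\mathcal C}y/w)$. So $p(w)<0$, the endpoints are the roots, and their product is $p(y)/p(w)$. If instead $y=sw$, both sides of the formula equal $s^2$. ∎

**Lemma 4.** If $\mathcal C'$ is an ellipsoid and $g(y)\ge0$ for every $y$ vanishing at a point $x$, then $x\in Y$.

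**Proof.** Write $Y=m+G\mathbb B$ and $u=x-m$. Applying (3) and (2) to $y=(v,-v^\top x)$ gives $|v^\top u|\le\|G^\top v\|$ for all $v$. Thus $u$ is orthogonal to $\ker G^\top=\ker GG^\top$, so $u=GG^\top v_0$ for some $v_0$. The choice $v=v_0$ gives $\|G^\top v_0\|^2\le\|G^\top v_0\|$, whence $u\in G\mathbb B$. ∎

**Lemma 5.** If $X\subseteq Y$, then $f\le\lambda g$ for
$$\lambda=\inf\Big\{\frac{f(w)}{g(w)}\ \Big|\ \inf_Y w>0\Big\}\ge0 .$$
Conversely, if $f\le\lambda g$ for some $\lambda\ge0$, if $A\ne0$ and if $\mathcal C'$ is an ellipsoid, then $X\subseteq Y$.

**Proof.** Suppose that $X\subseteq Y$. Call $w$ admissible if $\inf_Yw>0$; for instance, $\mathbf 1$ is admissible. For such $w$, Lemma 3 applies to both $f$ and $g$. In particular $f(w)<0$ and $g(w)<0$, so $0\le\lambda<\infty$.

If $g(y)<0$, then $y$ or $-y$ is admissible by (3). Hence $\lambda\le f(y)/g(y)$, that is, $f(y)\le\lambda g(y)$.

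If $g(y)\ge0$, let $w$ be admissible and put $\alpha=\inf_Yy/w$ and $\gamma=\sup_Yy/w$. Then $\alpha\gamma=g(y)/g(w)\le0$, so the product of any two numbers in $[\alpha,\gamma]$ is at least $\alpha\gamma$. Since $X\subseteq Y$,
$$\frac{f(y)}{f(w)}=\inf_X\frac yw\cdot\sup_X\frac yw\ \ge\ \alpha\gamma=\frac{g(y)}{g(w)} .$$
Multiplying by $f(w)<0$ and taking the infimum over $w$ gives $f(y)\le\lambda g(y)$.

For the converse, $A\ne0$ implies that some $y$ takes both signs on $X$. Then $f(y)>0$ by (1), so $\lambda>0$. If $x\in X$, every $y$ vanishing at $x$ satisfies $\lambda g(y)\ge f(y)\ge0$ by (3). Lemma 4 gives $x\in Y$. ∎

### 3.2 Exactness for ellipsoids

Fix points $h_q\in\mathcal P_q$ and let $\hat h_q=(h_q,1)$. Let $H_q$ be a symmetric orthogonal matrix that sends $\hat h_q$ to the last coordinate axis, such as a Householder reflection.

**Program 6.** Maximize $\sum_{q\in V}\log\det D_q$ over $D_q\succ0$, $d_q\in\mathbb R^{n_q}$, $\delta_q\in\mathbb R$ and $\lambda_{q\to_\sigma q'}\ge0$, where
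$$p_q(y)=y^\top H_q\begin{bmatrix}D_q&d_q\\d_q^\top&\delta_q\end{bmatrix}H_q\,y ,$$
subject to the following constraints for all nodes and transitions:
$$\begin{bmatrix}D_q&d_q\\d_q^\top&\delta_q+1\end{bmatrix}\succeq0, \tag{4}$$
$$p_q(r(A_\sigma,c_\sigma)^\top y)\le\lambda_{q\to_\sigma q'}\,p_{q'}(r(E_\sigma,0)^\top y)\quad\text{for all }y, \tag{5}$$
$$p_q(-a,\beta)\le0\quad\text{for each half-space }a^\top x\le\beta\text{ defining }\mathcal P_q, \tag{6}$$
$$p_q(\mathbf 1)<0, \tag{7}$$
$$p_{q'}(E_\sigma^\top v,-c_\sigma^\top v)\ge0\quad\text{for all }v,\quad\text{if }A_\sigma=0. \tag{8}$$

This is Program 17 of LTJ, except that there (4) is strict and (8) is absent.

Put $\rho_q=d_q^\top D_q^{-1}d_q-\delta_q$. By the Schur complement, (4) says that $\rho_q\le1$, and this is only a normalization. Indeed, replace each $p_q$ by $\theta_qp_q$ with $\theta_q>0$, and multiply each $\lambda_{q\to_\sigma q'}$ by $\theta_q/\theta_{q'}$. This multiplies $\rho_q$ by $\theta_q$, and changes neither the other constraints nor the sets represented.

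In the coordinates $(\xi,z)=H_qy$ we have $y(h_q)=\pm\|\hat h_q\|z$. Therefore
$$D_q\succ0\iff p_q(y)>0\text{ for every }y\ne0\text{ vanishing at }h_q. \tag{9}$$

Finally, let $\nu_q$ denote the $n_q$-dimensional volume of the section $\{y\in\tau(\mathcal C_q)^*\mid\langle\hat h_q,y\rangle=1\}$.

**Theorem 7.** Consider a HAS and points $h_q\in\mathcal P_q$.

**(a)** Quadratic forms $(p_q)_{q\in V}$ are feasible for Program 6, up to positive scaling, if and only if they represent bounded convex invariant sets $(\mathcal C_q)_{q\in V}$ with $h_q\in\operatorname{int}\mathcal C_q$. These sets can be taken to be ellipsoids.

**(b)** A feasible solution is optimal if and only if every $\rho_q$ equals $1$ and its sets minimize $\sum_q\log\nu_q$ among all families of sets as in (a). Every minimizing family is represented by an optimal solution.

**Proof.** *Invariant sets give a feasible solution.* A nonzero affine function vanishing at the interior point $h_q$ takes both signs on $\mathcal C_q$, so $D_q\succ0$ by (1) and (9). The function $\beta-a^\top x$ is nonnegative on $\mathcal C_q$, so (1) gives (6). Lemma 3 gives (7), and Lemma 5 gives (5). If $A_\sigma=0$, then $c_\sigma\in E_\sigma\mathcal C_{q'}$, and (3) applied to $y=(v,-v^\top c_\sigma)$ gives (8). Scaling gives (4).

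*A feasible solution gives invariant ellipsoids.* Fix a node and drop its index. By (7), $\kappa=-p(\mathbf 1)$ is positive. Completing the square in $t$ gives a symmetric matrix $M$ and a vector $m$ with
$$p(v,t)=\kappa\big(v^\top Mv-(v^\top m+t)^2\big).$$
With $u=h-m$, condition (9) reads $v^\top Mv>(v^\top u)^2$ for $v\neq0$. Hence $M=LL^\top$ with $L$ invertible, and $u^\top M^{-1}u<1$ (take $v=M^{-1}u$ if $u\ne0$). So $h$ is interior to the ellipsoid $\mathcal C=m+L\mathbb B$, which $p$ represents by (2).

Each function $\beta-a^\top x$ in (6) is nonconstant and nonnegative at $h$, hence positive somewhere on $\mathcal C$. By (6) and (1) it is nowhere negative on $\mathcal C$. Thus $\mathcal C\subseteq\mathcal P$. The inclusion for a transition follows from (5) and Lemma 5 if $A_\sigma\ne0$, and from (8) and Lemma 4 if $A_\sigma=0$.

*The objective.* In the coordinates $(\xi,z)=Hy$,
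$$p(y)=(\xi+zD^{-1}d)^\top D\,(\xi+zD^{-1}d)-\rho z^2,$$
so $\rho>0$ by (7). The section defining $\nu$ is $\{y\mid p(y)\le0,\ y(h)=1\}$, on which $z$ is constant with $|z|=1/\|\hat h\|$. Its volume is therefore
$$\nu=\operatorname{vol}(\mathbb B)\,\|\hat h\|^{-n}\rho^{n/2}(\det D)^{-1/2}.$$
Summing logarithms over the nodes, we obtain
$$\sum_q\log\det D_q=\text{const}-2\sum_q\log\nu_q+\sum_qn_q\log\rho_q . \tag{10}$$
Scaling lets each $\rho_q$ range independently over $(0,1]$ while the sets stay fixed. Statement (b) now follows from (a) and (10). ∎

### 3.3 Relation with the original statement

**Remark 8.** Theorem 7 makes explicit how Theorem 18 of LTJ has to be read.

- The 0-sublevel set of a quadratic form is symmetric, so $\tau(\mathcal C_q)^*$ is one half of it, as in their Corollary 16.
- The point $h_q$ is interior to $\mathcal C_q$, as they assume just before their program. It is lifted to $\hat h_q$ in the reflection and in the hyperplane.
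- Feasibility is understood up to scaling, since a sublevel set does not determine the scale that (4) restricts.
- Boundedness of $\mathcal C_q$ is automatic for their polytopic safe sets.

**Remark 9.** If (4) is strict, it says that $\rho_q<1$. Part (a), identity (10) and the supremum of the objective are unchanged. However, the supremum is then never attained, because every feasible solution can be scaled up.

When no $A_\sigma$ is zero, constraint (8) is vacuous, so part (a) holds for the program exactly as printed. Otherwise (8) cannot be omitted.

**Example 10.** Take one node with $\mathcal P=[-1,1]$ and $h=0$, and one transition with $A=0$, $E=1$ and $c=2$. Every state is sent to $2$, so no nonempty set is invariant. Yet $p(v,t)=(v^2-t^2)/2$ and $\lambda=0$ satisfy (4) strictly, as well as (6) and (7). They also satisfy (5), which reads $-(2v+t)^2/2\le0$.

**Remark 11.** We did not use the duality correspondence of LTJ (their Theorem 14), but it is immediate in the present language. Its condition
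$$r(A,c)^{-\top}\tau(\mathcal C)^*\supseteq r(E,0)^{-\top}\tau(\mathcal C')^*,$$
where $-\top$ denotes the preimage under the transpose, says that every affine function nonnegative on $E\mathcal C'$ is nonnegative on $A\mathcal C+c$. A closed convex set is the intersection of the closed half-spaces containing it. So, for convex $\mathcal C'$, the condition is equivalent to $A\mathcal C+c\subseteq\overline{E\mathcal C'}$.

For closed subsets of polytopes, $E\mathcal C'$ is compact and the correspondence follows. For unbounded sets the closure is needed: take $A\mathcal C+c=[0,1]$, $E=[1\ \ 0]$ and $\mathcal C'=\{x\mid x_1>0,\ x_1x_2\ge1\}$.

## 4. Conclusion

We have derived the exactness theorem of LTJ, with the two necessary repairs, from a product formula and two completions of the square. The formula turns an inclusion of sets into an inclusion of intervals, and this yields the multipliers directly.

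As in LTJ, exactness refers to free multipliers. Fixing them gives a convex program whose solutions are still invariant ellipsoids, but we do not claim that it retains all of them.
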